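# AN OPTIMAL HARVESTING PROBLEM WITH SMALL BOATS OF LIMITED SPEED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-dependent harvesting problem of Coclite and Garavello in a smooth bounded planar domain, with a continuous positive cost, when the effort is delivered by a fixed number of boats. Each boat has bounded power, carries a radially nonincreasing gear of radius $\varepsilon$, and may follow any route with speed at most $v_\varepsilon$. If $\varepsilon v_\varepsilon\to\kappa\in[0,\infty]$ as $\varepsilon\to0$, we prove that the optimal payoff converges to the value of a distributed problem in which the effort $a$ of a boat is replaced by an effective effort $\Theta_\kappa(a)$, computed from a convection–diffusion equation. Provided that fishing is profitable at all, the limit vanishes only for $\kappa=0$ and equals the value with freely divisible effort only for $\kappa=\infty$. The proof rests on an inequality in $\mathbb R^N$, $N\ge2$: under a speed limit, a straight route at full speed catches the most from an initially uniform population that diffuses without reproducing. In particular, a linear drift maximizes the expected volume of the Wiener sausage among all drifts with a given Lipschitz bound.

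**Key words.** optimal control, fish harvest, moving controls, homogenization, Wiener sausage

**AMS subject classifications.** 35Q93, 35B27, 49J20, 49J45, 60J65

## 1. Introduction.

Let $\varphi(t,x)$ be the density of a fish population in a region $\Omega\subset\mathbb R^2$, and let $u(t,x)\ge0$ be the fishing effort. In the model of Coclite and Garavello [7], the density solves

$$\begin{cases}\partial_t\varphi=\Delta\varphi+g(t,x,\varphi)-u\varphi,&0<t<T,\ x\in\Omega,\\ \partial_\nu\varphi=0,&0<t<T,\ x\in\partial\Omega,\\ \varphi(0,x)=\varphi_0(x),&x\in\Omega,\end{cases}\tag{1.1}$$

where $g$ is, for instance, logistic. The company maximizes

$$J(u)=\int_0^T\!\!\int_\Omega\varphi u\,dx\,dt-\Psi\left(\int_0^T\!\!\int_\Omega cu\,dx\,dt\right)\tag{1.2}$$

under a bound on the total effort at each time. The simulations in [7, section 5] suggest that it pays to split the effort among many locations, and they include a single fishing patch in motion.

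In that model effort can be divided and relocated at will. A real company owns a few boats, which are small and have finite speed. We ask how much of the optimal payoff such a fleet can earn. Thus we restrict the controls to

$$u^\varepsilon(t,x)=\sum_{i=1}^n a_i(t)\,\omega_\varepsilon(x-\gamma_i(t)),\qquad 0\le a_i\le A,\qquad|\dot\gamma_i|\le v.\tag{1.3}$$

Here $\omega_\varepsilon(x)=\varepsilon^{-2}\omega(x/\varepsilon)$ describes the gear, and both the efforts $a_i$ and the routes $\gamma_i$ are to be chosen.

We answer the question as $\varepsilon\to0$, for fixed $n$ and $A$, radially nonincreasing $\omega$, and continuous positive $c$. The decisive parameter is $\kappa=\lim\varepsilon v$. For $0<\kappa<\infty$ let

$$\Delta w+\kappa\,\partial_{x_1}w=a\,\omega w\ \text{ in }\mathbb R^2,\qquad w\to1\ \text{ at infinity},\qquad\Theta_\kappa(a)=a\int_{\mathbb R^2}\omega w\,dx,\tag{1.4}$$

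and set $\Theta_0(a)=0$, $\Theta_\infty(a)=a$. The optimal payoff converges to the value of a problem whose controls are a density of boats $\rho(t,x)$ and an effort per boat $a(t,x)$. In that problem the company pays for the effort $a\rho$, while the fish feel only $\Theta_\kappa(a)\rho$; see Theorem 4.1.

The main point is that the upper bound holds for all routes. A boat may turn on the scale of its gear, so we must show that no such manoeuvre beats a straight course. The fleet may also concentrate on a singular set, where the limiting density has no evident pointwise value. We deal with the first difficulty by reflections, and with the second by an oscillation estimate that is special to the plane.

Measure-valued harvesting was introduced in [4] and developed in [3, 7, 8]; see [15] for bounded efforts. A harvester travelling around a circle is studied in [2]. In the mean field models [12, 13] a continuum of fishermen moves at a cost, so the depletion around an individual boat does not enter. Effective absorption by many small fixed obstacles is classical [6]. Closest to (1.4) is the work of Tzou and Kolokolnikov [19], who study by matched asymptotics a small trap rotating in a disk, including speeds of order $1/\varepsilon$. Their routes are circles. A point with a Lipschitz route is never hit by planar Brownian motion, although sufficiently rough routes can be [1, 14].

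For the linear problem it is known that a trap at rest catches the least. This is the Pascal principle [16], proved for the Wiener sausage by Peres and Sousi [17]. Theorem 2.1 identifies the opposite extreme under a speed limit, and we have not found it in the literature. Without diffusion, it follows from the Kneser–Poulsen theorem for continuous expansions [9]. Our proof combines two-point symmetrization, used for Brownian motion in [5], with the unfolding of paths by reflections found in [11, 18].

Section 2 treats one boat in the whole space and studies $\Theta_\kappa$. Section 3 describes the limits of solutions of (1.1) under arbitrary controls (1.3). Section 4 proves the convergence of the optimal payoff.

## 2. A linear problem with one moving gear.

In this section the dimension is any $N\ge2$, until we state otherwise. We assume:

(H.1) The function $\omega:\mathbb R^N\to[0,\infty)$ is bounded, radial, and nonincreasing in $|x|$. It vanishes for $|x|>1$ and has integral 1.

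Fix $L>0$, a bounded measurable $a:[0,L]\to[0,\infty)$, and a continuous route $\gamma:[0,L]\to\mathbb R^N$. Put $U(t,x)=a(t)\omega(x-\gamma(t))$, and let $W,W^*$ be the bounded solutions in $\mathbb R^N$ of

$$\partial_tW=\Delta W-UW,\quad W(0)=1,\qquad\qquad-\partial_tW^*=\Delta W^*-UW^*,\quad W^*(L)=1.$$

Both take values in $[0,1]$, and $1-W$, $1-W^*$ have Gaussian decay. By differentiation, the quantity

$$F(\gamma,a)=\int_{\mathbb R^N}\big(1-W(s,x)W^*(s,x)\big)\,dx\tag{2.1}$$

does not depend on $s\in[0,L]$. Taking $s=L$ shows that it is the catch $\iint UW$. Taking $s=0$ gives $F=\iint UW^*$ and the Feynman–Kac formula

$$F(\gamma,a)=\int_{\mathbb R^N}\mathbb E\left[1-\exp\left(-\int_0^La(t)\,\omega(x+X_t-\gamma(t))\,dt\right)\right]dx,\tag{2.2}$$

where $X$ is Brownian motion with generator $\Delta$ and $X_0=0$. We write $G_t$ for the density of $X_t$.

By (2.2), $F$ is nondecreasing and concave in $a$, and invariant under rigid motions of $\gamma$. It is also continuous under uniform convergence of $\gamma$, because translations are continuous in $L^1$.

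**THEOREM 2.1.** *Assume* (H.1) *and $N\ge2$. Let $v>0$ and $\bar\gamma(t)=vte_1$. For every route $\gamma$ with Lipschitz constant at most $v$, and every bounded measurable $a\ge0$,*

$$F(\gamma,a)\le F(\bar\gamma,a).$$

We first show that a single reflection cannot reduce the catch.

**LEMMA 2.2.** *Let $H$ be an open half-space and $R$ the reflection in $\partial H$. Suppose that $\gamma([0,L])\subset\overline H$ and $\gamma(s)\in\partial H$. Let $\gamma'=\gamma$ on $[0,s]$ and $\gamma'=R\gamma$ on $[s,L]$. Then $F(\gamma',a)\ge F(\gamma,a)$.*

*Proof.* By (H.1), $U\ge U\circ R$ in $H$. The bounded function $d=W\circ R-W$ vanishes on $\partial H$ and at $t=0$, and

$$\partial_td-\Delta d+(U\circ R)\,d=(U-U\circ R)\,W\ge0\qquad\text{in }H.$$

Hence $W\circ R\ge W$ in $H$. In the same way, $W^*\circ R\ge W^*$ in $H$.

At time $s$, the two functions associated with $\gamma'$ are $W$ and $W^*\circ R$. Evaluating (2.1) at that time, we get

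$$F(\gamma',a)-F(\gamma,a)=\int_{\mathbb R^N}W\,(W^*-W^*\circ R)\,dx=\int_H(W-W\circ R)(W^*-W^*\circ R)\,dx\ge0.\qquad\square$$

*Proof of Theorem* 2.1. Let $\mathcal P_k$ be the compact set of routes that start at the origin, have speed exactly $v$, and are affine between the times $jL/k$. Write $x_j=\gamma(jL/k)$, $0\le j\le k$.

Take $\gamma^0\in\mathcal P_k$ without immediate reversals, that is, with $x^0_{j-1}\ne x^0_{j+1}$ for all $0<j<k$. The set

$$\mathcal S=\left\{\gamma\in\mathcal P_k:\ F(\gamma,a)\ge F(\gamma^0,a),\ \ |x_i-x_j|\ge|x_i^0-x_j^0|\ \text{ for all }i,j\right\}$$

is compact and nonempty. Choose $\gamma\in\mathcal S$ maximizing $|x_k-x_0|$.

We claim that its vertices are collinear. Otherwise their convex hull has at least three extreme points, so one of them, say $x_j$, differs from both $x_0$ and $x_k$. Choose a supporting hyperplane that meets the hull only at $x_j$, and apply Lemma 2.2 at time $jL/k$. Distances within either part of the route are unchanged. For $i<j<l$ we have

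$$|x_i-Rx_l|^2=|x_i-x_l|^2+4d_id_l,$$

where $d_i$ is the distance from $x_i$ to the hyperplane. Thus the new route belongs to $\mathcal S$. Since $d_0d_k>0$, its endpoints are farther apart, a contradiction.

All steps of $\gamma$ have the same length, and the definition of $\mathcal S$ excludes immediate reversals. Being collinear, the steps are therefore all equal. Hence $F(\gamma^0,a)\le F(\gamma,a)=F(\bar\gamma,a)$.

Since $N\ge2$, routes without immediate reversals are dense in $\mathcal P_k$, so the inequality holds on all of $\mathcal P_k$. Finally, let $\gamma$ be any $v$-Lipschitz route, translated to start at the origin. On each interval of length $L/k$, replace it by two segments of length $vL/(2k)$ with the same endpoints. The resulting routes belong to $\mathcal P_{2k}$ and converge uniformly to $\gamma$. $\square$

*Remark* 2.3. Let $\omega$ be the normalized indicator of the unit ball, and let a constant $a$ tend to infinity in (2.2). By monotone convergence, for every $v$-Lipschitz $\gamma$,

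$$\mathbb E\,\Big|\bigcup_{t\le L}B(X_t-\gamma(t),1)\Big|\le\mathbb E\,\Big|\bigcup_{t\le L}B(X_t-vte_1,1)\Big|.$$

By [17], the left-hand side is smallest for constant $\gamma$. Both extremes are therefore known.

From now on $N=2$, and $A>0$ is fixed.

**LEMMA 2.4.** *Assume* (H.1). *For $0<\kappa<\infty$ and constant $a\in[0,A]$, problem* (1.4) *has a unique solution. Moreover, the following hold.*

(1) *There is a constant $C_\kappa$, independent of $L$, such that for every $\kappa$-Lipschitz route and every measurable $a:[0,L]\to[0,A]$ with mean $\bar a$,*

$$F(\gamma,a)\le L\,\Theta_\kappa(\bar a)+C_\kappa.\tag{2.3}$$

*If $\gamma$ is straight with speed $\kappa$ and $a$ is constant, then also $F(\gamma,a)\ge L\,\Theta_\kappa(a)$.*

(2) *$\Theta_\kappa(a)$ is concave in $a$, nondecreasing in both variables, and continuous on $[0,\infty]\times[0,A]$.*

(3) *For $0<\kappa<\infty$ we have $0<\Theta_\kappa(a)<a$ if $a>0$, and $\Theta_\kappa(a)/a\to1$ as $a\to0$.*

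*Proof.* Take $\gamma(t)=\kappa te_1$ and $a$ constant. The function $W(t,x+\kappa te_1)$ solves an autonomous equation for which 1 is a supersolution, so it decreases to a limit $w$. By Duhamel's formula,

$$1-w=a\,K*(\omega w),\qquad K(x)=\int_0^\infty G_t(x+\kappa te_1)\,dt=\frac{e^{-\kappa x_1/2}}{2\pi}K_0\!\left(\frac{\kappa|x|}2\right),\tag{2.4}$$

where $K_0$ is the modified Bessel function. Since $K$ vanishes at infinity, $w$ solves (1.4). Uniqueness follows from the maximum principle. If $F_L(a)$ denotes the catch up to time $L$, then $F_L'(a)\to\Theta_\kappa(a)$ as $L\to\infty$, the derivative being taken in $L$. Hence $F_L(a)/L\to\Theta_\kappa(a)$.

Keep the same route, let $a$ depend on time, and write $F(a)$ for the catch. This is invariant under time translations of $a$, extended by zero. Split $a=a'+a''$ into its parts before and after a time $s$, and let $Y',Y''$ be the corresponding time integrals in (2.2). Then

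$$0\le F(a')+F(a'')-F(a)=\int\mathbb E\big[(1-e^{-Y'})(1-e^{-Y''})\big]dx\le\int\mathbb E[Y'Y'']\,dx\le C',\tag{2.5}$$

where $C'=A^2\int_0^\infty t\,q(t)\,dt$ and

$$q(t)=\iint\omega(y)\omega(y')\,G_t(y'-y+\kappa te_1)\,dy\,dy'\le\min\left\{\|\omega\|_\infty,\ \frac{e^{-(\kappa t-2)_+^2/(4t)}}{4\pi t}\right\}.$$

In particular, $C'$ is finite and locally bounded in $\kappa\in(0,\infty)$.

For constant $a$, (2.5) says that $F_L$ is subadditive in $L$ and $F_L-C'$ is superadditive. Hence

$$L\,\Theta_\kappa(a)\le F_L(a)\le L\,\Theta_\kappa(a)+C'.\tag{2.6}$$

For general $a$, let $a^s$ be its cyclic shift by $s$ on $[0,L]$. Two applications of (2.5) give $F(a)\le F(a^s)+C'$. Averaging over $s$ and using concavity, we obtain $F(a)\le F_L(\bar a)+C'$. Together with Theorem 2.1, this proves (1) with $C_\kappa=2C'$.

By (2.6), $F_L/L\to\Theta_\kappa$ locally uniformly for $0<\kappa<\infty$. Thus $\Theta_\kappa$ inherits from $F_L$ its continuity, its concavity in $a$, and its monotonicity. Monotonicity in $\kappa$ uses Theorem 2.1. Next, (2.4) gives

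$$a-\Theta_\kappa(a)=a^2\int\omega\,K*(\omega w)\,dx\le a^2\int_0^\infty q(t)\,dt,\qquad\Theta_\kappa(a)\le\Big(\inf_{|x|\le1}K\Big)^{-1}.\tag{2.7}$$

The second bound comes from evaluating (2.4) at the origin. The integral of $q$ tends to zero as $\kappa\to\infty$, and the infimum tends to infinity as $\kappa\to0$. This gives continuity at both endpoints.

Finally, for $a>0$, (2.4) shows that $\omega w\not\equiv0$. So (3) follows from (2.7). $\square$

## 3. A parabolic problem with small moving gears.

We now return to (1.1), under the following assumptions.

(H.2) $\Omega\subset\mathbb R^2$ is a bounded connected open set with smooth boundary.

(H.3) For some $M>0$, the function $g$ is smooth on $[0,T]\times\overline\Omega\times[0,M]$, with $g(t,x,0)=0$ and $g(t,x,M)\le0$. The initial datum is measurable and $0\le\varphi_0\le M$.

These include the growth laws and initial data of [7]. Set $\Gamma=\max|g|$.

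For bounded measurable $u\ge0$, problem (1.1) has a unique solution with $0\le\varphi\le M$. It is nonincreasing in $u$ and depends continuously on $u$ in $L^1$. Multiplying the equation by $\varphi$ gives a bound in $L^2(0,T;H^1(\Omega))$ that does not depend on $u$.

Let $P_t$ be the Neumann heat semigroup. Its kernel $p_t(x,y)$ is positive, symmetric, and smooth for $t>0$. On bounded time intervals it satisfies [10, Chapter 3]

$$p_t(x,y)\le Ct^{-1}e^{-|x-y|^2/(Ct)}.\tag{3.1}$$

**DEFINITION 3.1.** *Fix $n\ge1$. An $(\varepsilon,v)$-strategy is a control* (1.3) *in which the $a_i$ are measurable and the $\gamma_i:[0,T]\to\Omega$ are $v$-Lipschitz, with $B(\gamma_i(t),\varepsilon)\subset\Omega$.*

We denote the summands of (1.3) by $u_i$ and the solution of (1.1) by $\varphi^\varepsilon$. For $t\ge\sigma>0$, define the *background density*

$$\Phi^\varepsilon_\sigma(t)=P_\sigma\varphi^\varepsilon(t-\sigma)=P_t\varphi_0+\int_0^{t-\sigma}P_{t-s}\big(g(s,\cdot,\varphi^\varepsilon)-u^\varepsilon\varphi^\varepsilon\big)\,ds.$$

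The source term is bounded in $L^\infty(0,T;L^1(\Omega))$. Hence, for fixed $\sigma$, the functions $\Phi_\sigma^\varepsilon$ are Lipschitz on $[\sigma,T]\times\overline\Omega$, uniformly in $\varepsilon$ and in the strategy. Duhamel's formula also gives

$$\varphi^\varepsilon\le\Phi^\varepsilon_\sigma+\Gamma\sigma,\qquad\|\varphi^\varepsilon(t)-\Phi^\varepsilon_\sigma(t)\|_{L^1(\Omega)}\le C\sigma.\tag{3.2}$$

The next theorem bounds the catch of an arbitrary fleet in terms of $\Theta_\kappa$.

**THEOREM 3.2.** *Assume* (H.1)–(H.3), *and let $0<\kappa<\infty$. Consider $(\varepsilon,\kappa/\varepsilon)$-strategies with $\varepsilon\to0$. Along a subsequence, the following hold.*

(1) *$\varphi^\varepsilon(t)\to\varphi(t)$ in $L^1(\Omega)$ for every $t$, where $0\le\varphi\le M$ and $\varphi\in L^2(0,T;H^1(\Omega))$. For every $\sigma>0$, the functions $\Phi_\sigma^\varepsilon$ converge uniformly to $\Phi_\sigma(t)=P_\sigma\varphi(t-\sigma)$.*

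(2) *As measures on $[0,T]\times\overline\Omega$,*

$$\sum_i\delta_{\gamma_i(t)}\,dt\rightharpoonup\lambda=\lambda_t\,dt,\qquad u^\varepsilon\rightharpoonup\alpha\lambda,\qquad u^\varepsilon\varphi^\varepsilon\rightharpoonup\chi=\chi_t\,dt.$$

*Here $\lambda_t(\overline\Omega)=n$, the Borel function $\alpha$ takes values in $[0,A]$, and $\chi\le MA\lambda$. For $0\le s\le t\le T$,*

$$\varphi(t)=P_{t-s}\varphi(s)+\int_s^tP_{t-r}\big(g(r,\cdot,\varphi)-\chi_r\big)\,dr.\tag{3.3}$$

(3) *For every $\sigma>0$,*

$$\chi\le(\Phi_\sigma+\Gamma\sigma)\,\Theta_\kappa(\alpha)\,\lambda\qquad\text{on }(\sigma,T)\times\overline\Omega.\tag{3.4}$$

To prove it, we compare the catch of one boat during a short time window with the linear problem of section 2. Fix $\sigma,L>0$, a boat $i$, and a window $I=[t_0,t_1]\subset[\sigma,T]$ of length $L\varepsilon^2$. Put

$$x_0=\gamma_i(t_0),\qquad\hat\gamma(s)=\varepsilon^{-1}\gamma_i(t_0+\varepsilon^2s),\qquad\hat a(s)=a_i(t_0+\varepsilon^2s),\qquad E=\varepsilon^2F(\hat\gamma,\hat a).$$

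The route $\hat\gamma$ is $\kappa$-Lipschitz on $[0,L]$.

**LEMMA 3.3.** *Under the assumptions of Theorem* 3.2,

$$\int_I\!\int_\Omega u_i\varphi^\varepsilon\le\big(\Phi^\varepsilon_\sigma(t_0,x_0)+\Gamma\sigma\big)E+O(\varepsilon^3).\tag{3.5}$$

*Suppose in addition that, during $I$, both $\partial\Omega$ and the support of $u^\varepsilon-u_i$ are at distance at least $d\sqrt\varepsilon$ from $x_0$, with $d>0$. If $|\varphi^\varepsilon(t_0)-\Phi_\sigma^\varepsilon(t_0)|\le\eta+r(x)$, with a constant $\eta\ge0$ and a function $r\ge0$, then*

$$\left|\int_I\!\int_\Omega u_i\varphi^\varepsilon-\Phi_\sigma^\varepsilon(t_0,x_0)\,E\right|\le\eta E+\|r\|_{L^1(\Omega)}+O(\varepsilon^3).\tag{3.6}$$

*The constants in $O(\varepsilon^3)$ may depend on $\sigma,L,d$, but not on the strategy or the window.*

*Proof.* Let $z$ be the bounded solution of

$$-\partial_tz=\Delta z+u_i(1-z)\ \text{ in }I\times\mathbb R^2,\qquad z(t_1)=0.$$

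After rescaling, $1-z$ is the function $W^*$ of section 2. Therefore $0\le z\le1$ and $\int z(t_0)=\iint u_i(1-z)=E$. Also,

$$z(t,x)=\int_t^{t_1}\!\!\int G_{s-t}(x-y)\,[u_i(1-z)](s,y)\,dy\,ds.$$

During $I$, the function $u_i$ is bounded by $C\varepsilon^{-2}$ and supported in $\overline\Omega$, within distance $(1+\kappa L)\varepsilon$ of $x_0$. It follows that

$$z+\varepsilon|\nabla z|\le Ce^{-|x-x_0|/\varepsilon}.\tag{3.7}$$

For $x\in\partial\Omega$ and $y\in\overline\Omega$, smoothness of the boundary gives $(y-x)\cdot\nu(x)\le C|x-y|^2$. Since $\nabla_xG_s(x-y)=\frac{y-x}{2s}G_s(x-y)$, we obtain the better one-sided bound

$$(\partial_\nu z)_+\le Ce^{-|x-x_0|/\varepsilon}\qquad\text{on }\partial\Omega.\tag{3.8}$$

For a constant $\beta$, differentiating $\int_\Omega(\varphi^\varepsilon-\beta)z$ and applying Green's formula yields

$$\begin{aligned}\int_I\!\int_\Omega u_i\varphi^\varepsilon-\beta E={}&\int_\Omega(\varphi^\varepsilon(t_0)-\beta)\,z(t_0)-\int_I\!\int_{\partial\Omega}(\varphi^\varepsilon-\beta)\,\partial_\nu z\\&+\int_I\!\int_\Omega gz-\int_I\!\int_\Omega(u^\varepsilon-u_i)\,\varphi^\varepsilon z.\end{aligned}\tag{3.9}$$

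The third term on the right is $O(\varepsilon^4)$, and the fourth is nonpositive.

Choose $\beta=\Phi^\varepsilon_\sigma(t_0,x_0)+\Gamma\sigma$. By (3.2) and the Lipschitz bound, $\varphi^\varepsilon-\beta\le C(|x-x_0|+\varepsilon^2)$ during $I$. By (3.7), the first term in (3.9) is then at most $C\varepsilon^3$. On the boundary,

$$-(\varphi^\varepsilon-\beta)\,\partial_\nu z\le(\varphi^\varepsilon-\beta)_+|\nabla z|+\beta\,(\partial_\nu z)_+\le C\left(1+\frac{|x-x_0|}\varepsilon\right)e^{-|x-x_0|/\varepsilon}.$$

The last expression has integral $O(\varepsilon^3)$ over $I\times\partial\Omega$. This proves (3.5).

For (3.6), choose $\beta=\Phi_\sigma^\varepsilon(t_0,x_0)$. The second and fourth terms in (3.9) are now exponentially small, by (3.7). The first has absolute value at most $\eta E+\|r\|_{L^1}+C\varepsilon^3$. $\square$

*Proof of Theorem* 3.2. By the Arzelà–Ascoli theorem, we may assume that $\Phi^\varepsilon_{1/k}$ converges uniformly for every $k$. Then (3.2) shows that $\varphi^\varepsilon(t)$ converges in $L^1$ for every $t$. The rest of (1) follows from the uniform Lipschitz and energy bounds.

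The three families of measures in (2) have time marginals with bounded densities, so they converge along a further subsequence. The bounds on $\alpha$ and $\chi$ follow from $a_i\le A$ and $\varphi^\varepsilon\le M$. Passing to the limit in Duhamel's formula gives (3.3).

For (3), let $r_0+r_1\xi$ be an affine function lying above $\Theta_\kappa(\xi)$ on $[0,A]$. By (2.3), in each window,

$$E\le\int_I\left(r_0+r_1a_i(t)+\frac{C_\kappa}L\right)dt.$$

Let $\zeta\ge0$ be continuous and compactly supported in $(\sigma,T)\times\overline\Omega$. Cover its time support by consecutive windows. Multiply (3.5) by $\zeta(t_0,x_0)$, and sum over the boats and the $O(\varepsilon^{-2})$ windows. A gear stays within $O(\varepsilon)$ of $x_0$ during a window, so letting $\varepsilon\to0$ gives

$$\int\zeta\,d\chi\le\int\zeta\,(\Phi_\sigma+\Gamma\sigma)\left(r_0+r_1\alpha+\frac{C_\kappa}L\right)d\lambda.$$

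Let $L\to\infty$. Being continuous and concave, $\Theta_\kappa$ is the infimum of countably many such affine functions, and (3.4) follows. $\square$

## 4. Convergence of the optimal payoff.

On the cost we assume:

(H.4) The function $c$ is continuous and positive on $[0,T]\times\overline\Omega$. The function $\Psi\in C^1([0,\infty))$ is convex, with $\Psi(0)=0$ and $\Psi'(0)=1$.

Let $\mathcal V(\varepsilon,v)$ be the supremum of (1.2) over all $(\varepsilon,v)$-strategies.

A *distributed control* is a pair $(\rho,a)$ of bounded measurable functions on $(0,T)\times\Omega$ such that

$$\rho\ge0,\qquad\int_\Omega\rho(t,x)\,dx\le n\ \text{ for a.e. }t,\qquad0\le a\le A.$$

For $\kappa\in[0,\infty]$, let $\varphi$ solve (1.1) with $u=\rho\,\Theta_\kappa(a)$, and define

$$J_\kappa(\rho,a)=\int_0^T\!\!\int_\Omega\varphi\,\rho\,\Theta_\kappa(a)\,dx\,dt-\Psi\left(\int_0^T\!\!\int_\Omega c\,\rho\,a\,dx\,dt\right),\qquad V_\kappa=\sup J_\kappa.$$

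Thus $V_0=0$. At the other end, $V_\infty$ is the supremum of $J(u)$ over bounded $u\ge0$ with $\int_\Omega u\,dx\le nA$. This is the problem of [7, section 4], posed for bounded controls, with constant weight $b=1/(nA)$.

We can now answer the question raised in the introduction.

**THEOREM 4.1.** *Assume* (H.1)–(H.4), *with $N=2$, and fix $n$ and $A$. If $\varepsilon v_\varepsilon\to\kappa\in[0,\infty]$ as $\varepsilon\to0$, then*

$$\lim_{\varepsilon\to0}\mathcal V(\varepsilon,v_\varepsilon)=V_\kappa.$$

*The function $\kappa\mapsto V_\kappa$ is continuous and nondecreasing on $[0,\infty]$. If $V_\infty>0$, then $0<V_\kappa<V_\infty$ for every $0<\kappa<\infty$.*

The proof has three parts:

- We estimate the oscillation of an $H^1$ function at small scales, uniformly in space.
- We use this estimate to turn any limit from Theorem 3.2 into a distributed control with almost the same payoff or a larger one.
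- We imitate any distributed control by boats sweeping parallel lanes.

**LEMMA 4.2.** *For $\theta,\sigma\in(0,1)$, set*

$$D_{\theta,\sigma}(h)=\sup_{y\in\overline\Omega}\int_\Omega\!\int_\Omega p_{\theta\sigma}(y,z)\,p_{(2+\theta)\sigma}(y,z')\,|h(z)-h(z')|\,dz\,dz'.$$

*For fixed $\theta$ and $h\in H^1(\Omega)$, we have $D_{\theta,\sigma}(h)\to0$ as $\sigma\to0$.*

*Proof.* Extend $h$ to $H^1(\mathbb R^2)$, and write $h_B$ for its mean on a disc $B$. In the plane, the Poincaré inequality gives $|B|^{-1}\int_B|h-h_B|\le C\|h\|_{H^1(\Omega)}$ for every $B$. Hence, with $B_k=B(y,2^k\sqrt\sigma)$,

$$|B_k|^{-1}\int_{B_k}|h-h_{B_0}|\le C(k+1)\|h\|_{H^1(\Omega)}.$$

Summing over annuli with (3.1), we get $D_{\theta,\sigma}(h)\le C_\theta\|h\|_{H^1(\Omega)}$, uniformly in $\sigma$. Now $D_{\theta,\sigma}$ is a seminorm, and it is $O(\sqrt\sigma)$ on each Lipschitz function. The claim follows by density. $\square$

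**LEMMA 4.3.** *For $0<\kappa<\infty$, we have $\limsup_{\varepsilon\to0}\mathcal V(\varepsilon,\kappa/\varepsilon)\le V_\kappa$.*

*Proof.* Choose strategies whose payoffs converge to the upper limit, and apply Theorem 3.2. The upper limit then equals

$$\chi([0,T]\times\overline\Omega)-\Psi\left(\int c\,\alpha\,d\lambda\right).\tag{4.1}$$

Put $m_t=\Theta_\kappa(\alpha)\lambda_t$, a measure of mass at most $nA$. For $0<\sigma<1$ define

$$\widetilde\varphi(t)=P_\sigma\varphi(t),\qquad u_\sigma(t)=\min\left\{P_\sigma m_t,\ \frac{P_\sigma\chi_t}{\widetilde\varphi(t)}\right\},\qquad a_\sigma(t)=\frac{P_\sigma(\alpha\lambda_t)}{P_\sigma\lambda_t},$$

with $u_\sigma=0$ where $\widetilde\varphi=0$. By Jensen's inequality, $u_\sigma\le\Theta_\kappa(a_\sigma)P_\sigma\lambda_t$. So we may write

$$u_\sigma=\rho_\sigma\Theta_\kappa(a_\sigma),\qquad0\le\rho_\sigma\le P_\sigma\lambda_t.$$

The pair $(\rho_\sigma,a_\sigma)$ is a distributed control, and

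$$\iint c\,\rho_\sigma a_\sigma\le\int(P_\sigma c)\,\alpha\,d\lambda\longrightarrow\int c\,\alpha\,d\lambda\qquad\text{as }\sigma\to0.\tag{4.2}$$

We claim that

$$\iint\widetilde\varphi\,u_\sigma\longrightarrow\chi([0,T]\times\overline\Omega).\tag{4.3}$$

The difference between the right and left sides is $\iint(P_\sigma\chi_t-\widetilde\varphi\,P_\sigma m_t)_+$. Fix $\theta\in(0,1)$. For $t>\theta\sigma$, put $h=\varphi(t-\theta\sigma)$. By (3.4), for a.e. such $t$,

$$\chi_t\le(P_{\theta\sigma}h+\Gamma\theta\sigma)\,m_t.$$

On the other hand, (3.1) gives $\|P_s\chi_r\|_\infty\le C/\sigma$ for $\sigma\le s\le2\sigma$. Applying $P_\sigma$ to (3.3) over a time interval of length $\theta\sigma$, we find

$$\widetilde\varphi(t)\ge P_{(1+\theta)\sigma}h-C\theta,$$

with $C$ independent of $\theta$ and $\sigma$. Consequently,

$$(P_\sigma\chi_t-\widetilde\varphi\,P_\sigma m_t)_+(x)\le\int p_\sigma(x,y)\Big(\big|P_{\theta\sigma}h(y)-P_{(1+\theta)\sigma}h(x)\big|+C\theta\Big)\,dm_t(y).$$

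By the semigroup property, the integral in $x$ of the right-hand side is at most $nA\,(D_{\theta,\sigma}(h)+C\theta)$. Times $t\le\theta\sigma$ contribute at most $C\sigma$. The difference in (4.3) is therefore at most

$$C(\sigma+\theta)+nA\int_0^TD_{\theta,\sigma}(\varphi(t))\,dt.$$

The integrand is bounded by $M$ and tends to zero for a.e. $t$, by Lemma 4.2. Letting first $\sigma\to0$ and then $\theta\to0$ proves (4.3).

It remains to compare $\widetilde\varphi$ with the solution $\psi$ of (1.1) for the control $u_\sigma$. Since $u_\sigma\widetilde\varphi\le P_\sigma\chi_t$, formula (3.3) gives

$$\partial_t\widetilde\varphi\le\Delta\widetilde\varphi+g(t,x,\widetilde\varphi)-u_\sigma\widetilde\varphi+e_\sigma,\qquad e_\sigma=\big|P_\sigma g(t,\cdot,\varphi)-g(t,\cdot,\widetilde\varphi)\big|,$$

with the Neumann boundary condition. The functions $e_\sigma$ are uniformly bounded and tend to zero in $L^1$. By comparison, with $C$ the Lipschitz constant of $g$ in $\varphi$,

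$$(\widetilde\varphi-\psi)_+(t)\le e^{Ct}\left(P_t|P_\sigma\varphi_0-\varphi_0|+\int_0^tP_{t-s}e_\sigma(s)\,ds\right).$$

We have $\|P_sf\|_\infty\le\min\{\|f\|_\infty,C\|f\|_1/s\}$. Hence the right-hand side is uniformly bounded and, for each $t>0$, tends to zero in $L^\infty(\Omega)$. Since $\|u_\sigma(t)\|_{L^1}\le nA$, it follows that

$$\iint\psi\,u_\sigma\ge\iint\widetilde\varphi\,u_\sigma-o(1).$$

Together with (4.2) and (4.3), this shows that $\liminf_{\sigma\to0}J_\kappa(\rho_\sigma,a_\sigma)$ is at least (4.1). $\square$

**LEMMA 4.4.** *For $0<\kappa<\infty$, we have $\liminf_{\varepsilon\to0}\mathcal V(\varepsilon,\kappa/\varepsilon)\ge V_\kappa$.*

*Proof.* **Step 1: step controls.** It suffices to imitate controls of the following form. There are finitely many disjoint closed squares $Q_j\subset\Omega$ of side $\ell$, and a finite partition of $[0,T]$ into intervals $T_l$. On $T_l\times Q_j$ we have $(\rho,a)=(\rho_{lj},a_{lj})$, elsewhere $\rho=0$, and

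$$\sum_j\rho_{lj}\,\ell^2<n\qquad\text{for every }l.$$

Indeed, given any distributed control, average $\rho$ and $a\rho$ on a fine grid and discard the squares not contained in $\Omega$. Then shrink the remaining squares slightly and multiply $\rho$ by a factor slightly below 1. Along a sequence of such approximations, $\rho$, $a\rho$, and hence $\rho\,\Theta_\kappa(a)$ converge boundedly a.e. So the payoffs converge.

Fix a control of this form, and put $u=\rho\,\Theta_\kappa(a)$ and $v=\kappa/\varepsilon$.

**Step 2: the routes.** Divide each $T_l$ into periods of length $\sqrt\varepsilon$; the boats rest during a final incomplete period. Set

$$k_{lj}=\left\lfloor\frac{\rho_{lj}\,\ell\,v\sqrt\varepsilon}{n}\right\rfloor.$$

In $Q_j$ draw $nk_{lj}$ equally spaced lanes of length $\ell$, parallel to one side, and assign them cyclically to the $n$ boats. In every period of $T_l$, each boat visits the squares in turn. It runs along its lanes in order, in alternating directions, at speed $v$ and with effort $a_{lj}$. We call each such run a *pass*. Between passes its effort is zero.

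The passes of one boat take time at most $\sqrt\varepsilon\sum_j\rho_{lj}\ell^2/n$ per period. The transfers between lanes and squares can be made in a fixed compact subset of $\Omega$. Their total length per period is bounded, so they take time $O(\varepsilon)$. For small $\varepsilon$ we thus obtain an $(\varepsilon,v)$-strategy.

Within a period, lanes of different boats are at distance at least a constant times $\sqrt\varepsilon$. The lanes become equidistributed in each square, and therefore

$$u^\varepsilon\rightharpoonup a\rho,\qquad\sum_i\Theta_\kappa(a_i(t))\,\delta_{\gamma_i(t)}\,dt\rightharpoonup u.\tag{4.4}$$

**Step 3: the wake.** In this step and the next, $C$ does not depend on $\varepsilon$, $\sigma$, or $L$. For $0<\tau\le1$, the interval $[t-2\tau,t-\tau]$ meets at most $C(1+v\tau)$ passes. Integrating (3.1) along a line shows that each of them contributes at most $C/(v\sqrt\tau)$ to the integral below. Thus, with $u^\varepsilon=0$ for negative times,

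$$\sup_x\int_{t-2\tau}^{t-\tau}P_{t-s}u^\varepsilon(s)\,ds\le C\left(\frac\varepsilon{\sqrt\tau}+\sqrt\tau\right).$$

Fix $L\ge1$ and $\sigma\in(0,1)$, and sum over dyadic $\tau$ between $\sqrt L\,\varepsilon^2$ and $\sigma$. By Duhamel's formula, for $t\ge\sigma$ and small $\varepsilon$,

$$|\varphi^\varepsilon(t)-\Phi_\sigma^\varepsilon(t)|\le C\big(L^{-1/4}+\sqrt\sigma\big)+r(t,\cdot),\qquad\|r(t,\cdot)\|_{L^1}\le C\sqrt L\,\varepsilon^2.\tag{4.5}$$

Here $r\ge0$ is the contribution of the catch made during the last $\sqrt L\,\varepsilon^2$ units of time.

**Step 4: the limit.** Cut each pass into windows of length $L\varepsilon^2$. There are $O(1/\varepsilon)$ passes, so the leftover pieces have total length $O(\varepsilon)$. In a full window the route is straight and the effort is constant. By Lemma 2.4,

$$\big|E-L\varepsilon^2\,\Theta_\kappa(a_i)\big|\le C_\kappa\varepsilon^2.$$

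For windows in $[\sigma,T]$ we may apply (3.6) with (4.5), obtaining

$$\left|\int_I\!\int_\Omega u_i\varphi^\varepsilon-|I|\,\Theta_\kappa(a_i)\,\Phi_\sigma^\varepsilon(t_0,x_0)\right|\le C|I|\big(L^{-1/4}+\sqrt\sigma\big)+O(\varepsilon^3).$$

Take any subsequence as in Theorem 3.2, and let $\zeta$ be continuous and vanish near $t=0$. For small $\sigma$, summing over the windows and using (4.4) gives

$$\left|\int\zeta\,d\chi-\iint\zeta\,\Phi_\sigma u\right|\le C\|\zeta\|_\infty\big(L^{-1/4}+\sqrt\sigma\big).$$

Let $L\to\infty$ and $\sigma\to0$. By (3.2), we get $\chi=\varphi u$. Then (3.3) shows that $\varphi$ is the solution of (1.1) for the control $u$. The catch and the cost both converge, so $J(u^\varepsilon)\to J_\kappa(\rho,a)$. $\square$

*Proof of Theorem* 4.1. For $0\le\kappa\le\kappa'\le\infty$ we claim that

$$0\le V_{\kappa'}-V_\kappa\le MnT\max_{[0,A]}(\Theta_{\kappa'}-\Theta_\kappa).\tag{4.6}$$

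For the first inequality, multiply $\rho$ by $\Theta_\kappa(a)/\Theta_{\kappa'}(a)$, read as 0 if the denominator vanishes. This reproduces the same effective effort at no greater cost. For the second, use the same pair $(\rho,a)$ in both problems, and recall that a smaller effective effort gives a larger $\varphi$. By (4.6) and Lemma 2.4, $V_\kappa$ is continuous and nondecreasing.

Lemmas 4.3 and 4.4 prove the convergence for $v_\varepsilon=\kappa/\varepsilon$ with $0<\kappa<\infty$. Moreover, $\mathcal V(\varepsilon,v)$ is nondecreasing in $v$, and $0\le\mathcal V(\varepsilon,v)\le V_\infty$. The general case, including both endpoints, follows by comparison and the continuity of $V_\kappa$.

Now suppose that $V_\infty>0$ and $0<\kappa<\infty$. Choose a bounded $u\ge0$ with $\int_\Omega u\,dx\le nA$ and $J(u)>0$, and let $\varphi$ be its state. For $0<\theta<1$, comparison and the convexity of $\Psi$ give

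$$J_\kappa(u/A,\theta A)\ge\frac{\Theta_\kappa(\theta A)}A\iint\varphi u-\theta\,\Psi\left(\iint cu\right)=\theta\big(J(u)+o(1)\big)\qquad\text{as }\theta\to0.$$

Hence $V_\kappa>0$.

Finally, let $J_\kappa(\rho,a)\ge V_\kappa/2$, so that $\iint a\rho\ge V_\kappa/(2M)$. The function $f(\xi)=\xi-\Theta_\kappa(\xi)$ is convex, vanishes at 0, and is positive on $(0,A]$. Since $\iint\rho\le nT$, Jensen's inequality yields

$$\iint f(a)\,\rho\ge nT\,f\left(\frac{V_\kappa}{2MnT}\right)=:\delta>0.$$

For $\kappa=\infty$, the control $(\rho,\Theta_\kappa(a))$ produces the same state and the same catch. As $\Psi'\ge1$, its payoff is at least $J_\kappa(\rho,a)+\delta\min c$. Therefore $V_\infty\ge V_\kappa+\delta\min c$. $\square$

*Remark* 4.5. More power cannot make up for low speed. By (2.7) and the behaviour of $K_0$ near zero,

$$\sup_{a\ge0}\Theta_\kappa(a)\le\frac{2\pi+o(1)}{\log(1/\kappa)}\qquad\text{as }\kappa\to0.$$

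*Remark* 4.6. Theorem 2.1 holds in every dimension $N\ge2$, but Theorem 4.1 is proved only in the plane. Besides the scaling, the dimension is used in Lemma 4.2 and in the bound $\|P_\sigma\chi_t\|_\infty\le C/\sigma$. We make no claim about the limiting payoff for $N\ge3$, for a number of boats growing as $\varepsilon\to0$, or for costs taking the value $+\infty$.

## REFERENCES

[1] T. Antunović, Y. Peres, and B. Vermesi, *Brownian motion with variable drift can be space filling*, Proc. Amer. Math. Soc., 139 (2011), pp. 3359–3373.

[2] S. Behringer and T. Upmann, *Optimal harvesting of a spatial renewable resource*, J. Econom. Dynam. Control, 42 (2014), pp. 105–120.

[3] A. Bressan, G. M. Coclite, and W. Shen, *A multidimensional optimal harvesting problem with measure valued solutions*, SIAM J. Control Optim., 51 (2013), pp. 1186–1202.

[4] A. Bressan and W. Shen, *Measure-valued solutions for a differential game related to fish harvesting*, SIAM J. Control Optim., 47 (2009), pp. 3118–3137.

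[5] A. Burchard and M. Schmuckenschläger, *Comparison theorems for exit times*, Geom. Funct. Anal., 11 (2001), pp. 651–692.

[6] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, pp. 45–93.

[7] G. M. Coclite and M. Garavello, *A time-dependent optimal harvesting problem with measure-valued solutions*, SIAM J. Control Optim., 55 (2017), pp. 913–935.

[8] G. M. Coclite, M. Garavello, and L. V. Spinolo, *Optimal strategies for a time-dependent harvesting problem*, Discrete Contin. Dyn. Syst. Ser. S, 11 (2018), pp. 865–900.

[9] B. Csikós, *On the volume of the union of balls*, Discrete Comput. Geom., 20 (1998), pp. 449–461.

[10] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, Cambridge, 1989.

[11] J. M. Hammersley and D. J. A. Welsh, *Further results on the rate of convergence to the connective constant of the hypercubical lattice*, Quart. J. Math., 13 (1962), pp. 108–110.

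[12] Z. Kobeissi, I. Mazari-Fouquer, and D. Ruiz-Balet, *Mean-field games for harvesting problems: Uniqueness, long-time behaviour and weak KAM theory*, arXiv:2406.06057, 2024.

[13] G. Lamonaca, I. Mazari, and G. Nadin, *Uniqueness and non-uniqueness for the mean field control of fisheries*, arXiv:2606.30106, 2026.

[14] J.-F. Le Gall, *Sur les fonctions polaires pour le mouvement brownien*, in Séminaire de Probabilités XXII, Lecture Notes in Math. 1321, Springer, Berlin, 1988, pp. 186–189.

[15] I. Mazari and D. Ruiz-Balet, *Spatial ecology, optimal control and game theoretical fishing problems*, arXiv:2203.11844, 2022.

[16] M. Moreau, G. Oshanin, O. Bénichou, and M. Coppey, *Pascal principle for diffusion-controlled trapping reactions*, Phys. Rev. E, 67 (2003), 045104.

[17] Y. Peres and P. Sousi, *An isoperimetric inequality for the Wiener sausage*, Geom. Funct. Anal., 22 (2012), pp. 1000–1014.

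[18] B. de Sz. Nagy, *Solution of Problem* 3763, Amer. Math. Monthly, 46 (1939), pp. 176–177.

[19] J. C. Tzou and T. Kolokolnikov, *Mean first passage time for a small rotating trap inside a reflective disk*, Multiscale Model. Simul., 13 (2015), pp. 231–255.
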